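# Supervised Learning as Lossy Compression with a Shared Hypothesis: Characterizing the Optimal Sampling Rate via Information Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the number of training samples that a fixed randomized learning algorithm needs under optimal sampling, in the lossy compression framework of Sugiyama and Uchida. Their lower bound contains a correction term that is only known to be of the same order as its leading term. We replace it with a finite blocklength bound that has explicit constants and assumes only bounded distortion. The leading term is a new single-letter quantity, the global rate-distortion function, which generally differs from Shannon's. We prove that this term is attained once the datasets are suitably re-indexed, so no bound depending only on the possible outputs of the algorithm has a larger one. For deterministic algorithms satisfying a regularity condition, we also determine the second-order term, which need not be Gaussian.

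## 1 Introduction

Rate-distortion theory offers a way to lower-bound the amount of data needed for learning [4, 5]. Sugiyama and Uchida [1] extended this approach to an arbitrary randomized algorithm $\mathcal A$. In their model, a sampler observes $k$ random regions of the input space and selects $n$ training samples. The learned hypothesis must have average error at most $d$ on those regions, except with probability $\epsilon$. Under six assumptions, their main result [1, Theorem 4.5] bounds the minimum rate, which is proportional to $n/k$:

$$
R(k,d,\epsilon,\mathcal A)\ge \mathbb R_W(d,\mathcal A)+\sqrt{\frac{V(d,\mathcal A)}{k}}\,Q^{-1}(\epsilon)+\Delta_k(d,\epsilon)+O\Big(\frac{\log k}{k}\Big). \tag{1}
$$

The first two terms describe a *local* scheme, which trains a separate hypothesis for each region. The left-hand side concerns the *global* scheme, in which one hypothesis serves all regions. The difference is absorbed by $\Delta_k$. This term is defined through the unknown optimal sampler, and it is only shown to be $O(1)$, although Appendix B of [1] suggests that it vanishes. Thus (1) leaves even the first-order behavior undetermined. In this paper, we analyze the global scheme directly.

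Our first contribution is a lower bound without $\Delta_k$ (Theorem 4.4). It holds for every $k$ and every randomized algorithm, and of the six assumptions it retains only bounded distortion. Its leading term converges to a single-letter quantity $\mathbb G(d,\epsilon)$.

Our second contribution is a matching achievability result (Theorems 4.5 and 4.6). For every algorithm, and at every continuity point of $\mathbb G$, the sampler needs exactly $\exp(k\mathbb G(d,\epsilon)+o(k))$ candidate datasets. The sample complexity attains this rate after a re-indexing of the datasets, which changes neither $\mathbb R_W$ nor $V$. The improvement is of first order. In one example, $\mathbb R_W\approx0.131$ nats, whereas $\mathbb G$ and the true rate are both about $0.495$ at $\epsilon=0.3$ and about $0.005$ at $\epsilon=0.7$. In particular, no vanishing $\Delta_k$ makes (1) true in general.

Our third contribution is the exact second-order term for deterministic algorithms under a regularity condition (Theorem 4.7). This condition covers the deterministic algorithms admitted in [1]. For those, (1) holds without $\Delta_k$ and is attained after re-indexing.

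## 2 Preliminaries

**Machine Learning Process.** We use the model of [1]. A region $W$ takes values in a standard Borel space $\mathcal W$ and has law $P$. Each region $w$ carries a sub-distribution of labeled inputs, and $\mathsf d(w;h)$ is the risk of a hypothesis $h$ under it. We assume throughout that $\mathsf d$ is jointly measurable with values in $[0,1]$ (**Assumption (A)**). Logarithms are natural, $\mathcal D$ is the Kullback–Leibler divergence, and $Q$ is the standard normal tail function.

**Finite Blocklength Analysis.** For a dataset $T$ and a hypothesis $H=\mathcal A(T)$, let

$$
\mathbb R_W(d,\mathcal A)=\inf\{\mathbb I(W;T):\mathbb E\,\mathsf d(W;H)\le d\},\qquad d_{\min}=\inf\{d:\mathbb R_W(d,\mathcal A)<\infty\}.
$$

We take the infimum over all kernels $P_{T|W}$, as the converse argument for [1, Theorem 4.2] requires. Suppose that it is attained. Let $\iota$ be the information density of the optimizer and $\lambda^*=-\mathbb R_W'(d,\mathcal A)$. The dispersion in (1) is

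$$
V(d,\mathcal A)=\operatorname{Var}\big(\iota(W;T)+\lambda^*\mathsf d(W;H)\big).
$$

Assumption (II) of [1] serves to identify $\mathbb R_W(d,\mathcal A)$ with $R(d,\mathcal A)$, the limiting minimum rate of the global scheme under an expected distortion constraint.

**Information Projection.** Write $\rho(\phi)=\int\phi\,\mathrm d\rho$. Call a set $C$ of distributions on $\mathcal W$ *polyhedral* if it is defined by finitely many inequalities $\rho(\phi)\le a$ with $\phi$ bounded and measurable. Let $\hat P$ be the empirical distribution of $W^k\sim P^k$. We use two results of Csiszár [7, 8]. First,

$$
\mathbb P[\hat P\in C]\le \exp\Big(-k\inf_{\rho\in C}\mathcal D(\rho\|P)\Big). \tag{2}
$$

Second, if this infimum is finite, it is attained at some $\rho_C\in C$, and

$$
\mathcal D(\rho\|P)\ge \mathcal D(\rho\|\rho_C)+\mathcal D(\rho_C\|P)\qquad\text{for all }\rho\in C. \tag{3}
$$

## 3 Machine Learning Process as Lossy Compression with a Shared Hypothesis

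In this section, we restate the correspondence of [1] as a covering problem for $\hat P$.

**Codeword and Encoding:** A sample is stored in $b$ bits, as an element of $\mathcal Z=\{0,1\}^b$. The set of datasets is $\mathcal T=\bigcup_{n\ge1}\mathcal Z^n$. Each region offers a nonempty set of samples, and a sampling strategy maps $W^k$ to a dataset whose samples are offered by those regions. Our lower bounds hold whatever the regions offer. For upper bounds on sample complexity, we assume that each $z\in\mathcal Z$ is offered with positive probability (**Assumption (B)**).

**Decoding and Distortion:** Given $t$, the algorithm draws one hypothesis from a law $\mu_t$. Put $\mathsf d(\rho;h)=\int\mathsf d(w;h)\rho(\mathrm dw)$. The block distortion $\frac1k\sum_i\mathsf d(W_i;H)$ then equals $\mathsf d(\hat P;H)$. We write

$$
\mathsf F(\rho,t,d)=\mu_t\{h:\mathsf d(\rho;h)>d\}
$$

for the probability that training on $t$ fails under $\rho$.

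**Rate:** Let $n^*$ be the least $n$ for which some strategy with values in $\mathcal Z^n$ achieves $\mathbb P[\mathsf d(\hat P;H)>d]\le\epsilon$. In nats, the minimum rate of [1] is $R(k,d,\epsilon,\mathcal A)=(b\log2)\,n^*/k$. We also define the minimum codebook size

$$
M^*(k,d,\epsilon)=\min\Big\{|\mathcal C|:\ \mathcal C\subset\mathcal T\text{ finite and nonempty},\ \ \mathbb E\min_{t\in\mathcal C}\mathsf F(\hat P,t,d)\le\epsilon\Big\}.
$$

Empty minima and infima equal $+\infty$. Taking $\mathcal C=\mathcal Z^{n^*}$ gives

$$
R(k,d,\epsilon,\mathcal A)\ge \tfrac1k\log M^*(k,d,\epsilon). \tag{4}
$$

**Re-indexing:** Inequality (4) can be strict, because an algorithm may produce its useful outputs only on very long datasets. For a surjection $\sigma:\mathcal T\to\mathcal T$, let $\mathcal A^\sigma(t)=\mathcal A(\sigma(t))$. This algorithm has the same set of output laws $\{\mu_t\}$ as $\mathcal A$, and hence the same $\mathbb R_W$, $V$ and $M^*$. A single re-indexing makes (4) nearly tight for all parameters. See Appendix B.1 for the proof.

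**Lemma 3.1.** *Under Assumption (B), there is a surjection $\sigma$ such that, for all sufficiently large $k$ and all $d,\epsilon$ with $M:=M^*(k,d-\frac1k,\epsilon-\frac2k)<\infty$, $d>0$ and $\epsilon<1$,*

$$
kR(k,d,\epsilon,\mathcal A^\sigma)\le\log M+O\big(\log(k+\log M)\big).
$$

From now on, $\sigma$ denotes this map.

## 4 Theoretical Analysis

**Notation.** The symbol $\Pi$ denotes a finite measurable partition of $\mathcal W$ with $|\Pi|$ cells. For $\eta\in(0,1)$, we write $\ell=\log(1/\eta)$. If $\mathcal A$ is deterministic, we write $f_t=\mathsf d(\cdot\,;\mathcal A(t))$.

### 4.1 Definition of Key Concepts

**Balanced Distributions.** A distribution $\rho$ is *$\Pi$-balanced* if $\rho(c)=P(c)$ for every cell $c\in\Pi$. If $\phi$ oscillates by at most $a$ on each cell, then every such $\rho$ satisfies $|\rho(\phi)-P(\phi)|\le a$.

**Global Rate-Distortion Function.** The following quantity replaces $\mathbb R_W$.

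**Definition 4.1.** For $d\ge0$ and $\epsilon\in[0,1)$, let

$$
\mathbb G_\Pi(d,\epsilon)=\inf\big\{\mathcal D(\rho\|P):\ \rho\text{ is }\Pi\text{-balanced},\ \ \mathsf F(\rho,t,d)\le\epsilon\text{ for some }t\in\mathcal T\big\},
$$

$$
\mathbb G(d,\epsilon)=\sup_\Pi\mathbb G_\Pi(d,\epsilon),\qquad \mathbb G_\pm(d,\epsilon)=\lim_{a\downarrow0}\mathbb G(d\pm a,\epsilon\pm a),
$$

where $\mathbb G_-$ is defined for $d,\epsilon>0$.

These functions are non-increasing in $d$ and $\epsilon$, and refining $\Pi$ can only increase $\mathbb G_\Pi$. By monotonicity, $\mathbb G_+=\mathbb G=\mathbb G_-$ at all but countably many points of each line of slope one, and hence almost everywhere. For deterministic algorithms, $\mathsf F\in\{0,1\}$, so we omit $\epsilon$.

**Interpretation of $\mathbb G$:** Given the selected dataset, the regions have a posterior distribution $\rho$. The dataset must work for $\rho$, and selecting it costs $\mathcal D(\rho\|P)$ nats per region. Shannon's function requires only that the posteriors *average* to $P$. In the global scheme, one posterior describes all $k$ regions, so by the law of large numbers *each* posterior must nearly agree with $P$ on any fixed partition. Moreover, the hypothesis is drawn only once. The randomness of $\mathcal A$ therefore enters through a quantile of the risk rather than its mean.

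The two functions are related as follows (Appendix B.6).

**Proposition 4.2.** *For $d>d_{\min}$, we have $\mathbb G_+(d,\epsilon)\ge\mathbb R_W(d+\epsilon,\mathcal A)$. For deterministic $\mathcal A$, we have $\mathbb G_+(d)\ge\mathbb R_W(d,\mathcal A)$.*

In the deterministic case, the ratio of the two sides can be arbitrarily large even when both are finite (Example A.2).

### 4.2 Lower Bound of Sample Complexity

We first bound the probability that a single dataset works. For a randomized algorithm, the set $\{\rho:\mathsf F(\rho,t,d)\le\alpha\}$ need not be convex, so (2) does not apply. The next theorem removes this obstacle at a cost that depends on neither $\mathcal W$ nor the hypothesis class. See Appendix B.2 for the proof.

**Theorem 4.3.** *Let $C$ be polyhedral, $t\in\mathcal T$, $\lambda>0$, $\alpha\ge0$, $\eta\in(0,1)$ and $r\in\mathbb R$. Suppose that $\mathcal D(\rho\|P)+\lambda x\ge r$ whenever $\rho\in C$, $x\ge0$ and $\mathsf F(\rho,t,d+x)\le\alpha+\eta$. Then*

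$$
\mathbb P\big[\hat P\in C,\ \mathsf F(\hat P,t,d)\le\alpha\big]\le\exp\big(-kr+\lambda\sqrt{2k\ell}+\ell\big).
$$

This yields our replacement for (1), proved in Appendix B.3.

**Theorem 4.4.** *For every $\mathcal A$, $k$, $\Pi$, $d\ge0$, $\lambda>0$, $\epsilon\ge0$ and $\eta>0$ with $\epsilon+3\eta<1$,*

$$
R(k,d,\epsilon,\mathcal A)\ \ge\ \frac{\log M^*(k,d,\epsilon)}k\ \ge\ \inf_{x\ge0}\big\{\mathbb G_\Pi(d+x,\epsilon+3\eta)+\lambda x\big\}-3\lambda\sqrt{\frac{|\Pi|+\ell}{k}}-\frac{2\ell}{k}. \tag{5}
$$

The free parameter $\lambda$ plays the role of a slope. If $\mathbb G_\Pi$ decreases no faster than $\lambda$ to the right of $d$, the infimum is attained at $x=0$. The order $\lambda/\sqrt k$ of the penalty cannot be reduced in general (Example A.4).

The next theorem gives an upper bound of the same form, proved in Appendix B.4.

**Theorem 4.5.** *Let $r=\mathbb G(d,\epsilon)<\infty$. Let $\lambda,y>0$ satisfy $\mathbb G(d+x,\epsilon)+\lambda x\ge r$ for all $x\ge y$, which is automatic if $\lambda y\ge r$. Then, for all $k$ and $\eta\in(0,1)$,*

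$$
\frac1k\log M^*\Big(k,\ d+y+\sqrt{\ell/k},\ \epsilon+5\eta\Big)\le r+3(\lambda+1)\sqrt{\frac{\ell}{k}}+\frac{\ell+1}{k}. \tag{6}
$$

Combining the two bounds gives our main result (Appendix B.5).

**Theorem 4.6.** *Let $\mathcal A$ be any randomized algorithm, $d>0$ and $\epsilon\in(0,1)$. Then*

$$
\liminf_{k\to\infty}R(k,d,\epsilon,\mathcal A)\ge\mathbb G_+(d,\epsilon),
$$

*and, under Assumption (B),*

$$
\limsup_{k\to\infty}R(k,d,\epsilon,\mathcal A^\sigma)\le\mathbb G_-(d,\epsilon).
$$

*Wherever $\mathbb G_+=\mathbb G_-$, both $\frac1k\log M^*(k,d,\epsilon)$ and, under (B), $R(k,d,\epsilon,\mathcal A^\sigma)$ converge to $\mathbb G(d,\epsilon)$. If, near $(d,\epsilon)$, the function $\mathbb G$ is finite, Lipschitz and equal to a single $\mathbb G_\Pi$, the error in both limits is $O(\sqrt{\log k/k})$.*

**Comparison with (1):** A lower bound that depends only on the set $\{\mu_t\}$ must also hold for $\mathcal A^\sigma$. Its leading term therefore cannot exceed $\mathbb G$ at any continuity point. The explicit terms of (1) are of this kind. In Example A.1, they are too small at first order for $\epsilon<1/2$ and too large for $\epsilon>1/2$. That example needs no re-indexing.

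**Degenerate Rates:** Suppose that $\mathcal W$ is countable, or that there are finitely many labeled inputs and the loss is bounded. For each $a>0$, some $\Pi$ then forces $|\mathsf d(\rho;h)-\mathsf d(P;h)|\le a$ for all $h$ and all balanced $\rho$. In the first case, isolate finitely many regions of total mass at least $1-a$. In the second, make the probability of each labeled input nearly constant on cells. Let $d_0$ be the infimum of the levels $d$ for which $\mathsf F(P,t,d)\le\epsilon$ for some $t$. Then $\mathbb G=0$ for $d>d_0$ and $\mathbb G=\infty$ for $d<d_0$. A range of finite positive rates, which is the regime addressed in [1], thus requires a richer input space, with $b$ read as a storage precision.

**Second-Order Term:** We now take $\mathcal A$ deterministic and $r=\mathbb G_+(d)\in(0,\infty)$. We assume that there are bounded measurable functions $\jmath_1,\dots,\jmath_m$ with $P(\jmath_i)=r$, and numbers $\lambda_i\ge0$, such that the sets

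$$
\mathcal T_i=\big\{t:\ \mathbb E\exp\big(\jmath_i(W)+\lambda_i(d-f_t(W))\big)\le1\big\}
$$

cover $\mathcal T$ (**Assumption (C)**). Each $\jmath_i$ acts as a tilted information for one group of datasets. Let $\mathbb G^i$ be Definition 4.1 with $\mathcal T_i$ in place of $\mathcal T$. Common refinement of partitions gives $\mathbb G=\min_i\mathbb G^i$, so the set $I=\{i:\mathbb G^i_+(d)=r\}$ is nonempty. Let $(Z_i)_{i\in I}$ be a centered Gaussian vector with the covariance of $(\jmath_i(W))_{i\in I}$, and put

$$
z_\epsilon=\inf\Big\{z:\ \mathbb P\big[\min_{i\in I}Z_i>z\big]\le\epsilon\Big\}.
$$

**Theorem 4.7.** *Under Assumption (C), for every $\epsilon\in(0,1)$,*

$$
R(k,d,\epsilon,\mathcal A)\ge\frac{\log M^*(k,d,\epsilon)}{k}=r+\frac{z_\epsilon}{\sqrt k}+O\Big(\frac{\log k}{k}\Big).
$$

*Under Assumption (B), $R(k,d,\epsilon,\mathcal A^\sigma)$ has the same expansion.*

**Corollary 4.8.** *Let $\mathcal A$ be deterministic and $d>d_{\min}$. Suppose, as in [1], that $R(d,\mathcal A)=\mathbb R_W(d,\mathcal A)>0$, that $\lambda^*$ exists, and that the infimum defining $\mathbb R_W$ is attained with expected distortion $d$. Then*

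$$
R(k,d,\epsilon,\mathcal A)\ge\mathbb R_W(d,\mathcal A)+\sqrt{\frac{V(d,\mathcal A)}k}\,Q^{-1}(\epsilon)+O\Big(\frac{\log k}{k}\Big),
$$

*with equality for $\mathcal A^\sigma$ under Assumption (B).*

The proofs are in Appendices B.7 and B.8. The inequality in Corollary 4.8 also follows from the converse of Kostina and Verdú [2]. Its new content is that a shared hypothesis attains it. When $|I|>1$, the sampler can choose whichever group suits the observed regions, and $z_\epsilon$ can be negative for every $\epsilon$ (Example A.3).

### 4.3 Lower Bound of Generalization Error

Finally, we fix the rate and bound the error. Define

$$
D(k,R,\epsilon,\mathcal A)=\inf\{d:R(k,d,\epsilon,\mathcal A)\le R\},\qquad \mathbb D(R,\epsilon)=\inf\{d:\mathbb G(d,\epsilon)\le R\},
$$

and define $\mathbb D_\Pi$ from $\mathbb G_\Pi$ in the same way. The next result replaces [1, Theorem 4.6] and needs no differentiability. See Appendix B.9 for the proof.

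**Theorem 4.9.** *In the setting of Theorem 4.4, let $R>0$ and $R'=R+3\lambda\sqrt{(|\Pi|+\ell)/k}+3\ell/k$. Then*

$$
D(k,R,\epsilon,\mathcal A)\ge\mathbb D_\Pi(R',\epsilon+3\eta)-R'/\lambda .
$$

*If $\epsilon>0$ and $\mathbb D$ is continuous at $(R,\epsilon)$, then $\liminf_kD(k,R,\epsilon,\mathcal A)\ge\mathbb D(R,\epsilon)$. Under Assumption (B), we then also have $D(k,R,\epsilon,\mathcal A^\sigma)\to\mathbb D(R,\epsilon)$.*

## 5 Related Work

The model and the question are due to [1]. A companion paper [9] derives bounds of similar form for pool-based active learning. Both build on the dispersion theorems of Kostina and Verdú [2, 3], whose noiseless case Tan [10] recently refined to third order for finite alphabets. Those coding theorems allow a separate reconstruction for each source symbol, whereas our codes use one reconstruction for the whole block.

Information-theoretic generalization bounds [11, 12, 13] show that a hypothesis selected with few bits cannot overfit by much. Talagrand [14] characterized the classes for which uniform convergence fails. Theorem 4.6 answers a quantitative question between the two: it gives the exact rate of bits needed to reach a prescribed empirical risk within a given class of randomized predictors. A first-order rate that depends on $\epsilon$ is familiar from mixed sources and channels [22].

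Finite-sample forms of (2) are developed in [15], and nonlinear large deviations [16] treat non-convex events under low-complexity conditions. Theorem 4.3 instead uses the quantile structure of the event. Its iteration of projections, with progress measured by (3) and Pinsker's inequality, is borrowed from totally corrective boosting [17].

The last step of Theorem 4.5 is the classical random coding argument [18, Chapter 10]. Theorem 4.7 uses Young measures [19] to make a subsequence of hypotheses imitate a random codebook, in the spirit of Aldous's subsequence principle [20]. Its distortion-ball estimate follows [2, 21].

## 6 Conclusion

We identified the rate-distortion function that governs learning with one shared hypothesis, and we proved matching converse and achievability bounds for it. The randomness of the algorithm, which enters the explicit terms of (1) through a mean and a variance, affects the first-order rate through a quantile. For deterministic algorithms satisfying Assumption (C), we also determined the second-order term.

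## References

[1] K. Sugiyama and M. Uchida. Supervised learning as lossy compression: Characterizing generalization and sample complexity via finite blocklength analysis. arXiv:2602.04107, 2026.

[2] V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 58, 2012.

[3] V. Kostina and S. Verdú. Nonasymptotic noisy lossy source coding. *IEEE Trans. Inf. Theory*, 62, 2016.

[4] M. Nokleby, A. Beirami, and R. Calderbank. Rate-distortion bounds on Bayes risk in supervised learning. *ISIT*, 2016.

[5] H. J. Jeon, Y. Zhu, and B. Van Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.

[6] I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 9, 1974.

[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

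[8] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12, 1984.

[9] K. Sugiyama and M. Uchida. Pool-based active learning as noisy lossy compression: Characterizing label complexity via finite blocklength analysis. arXiv:2602.05333, 2026.

[10] V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573, 2026.

[11] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

[12] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[13] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. *ALT*, 2018.

[14] M. Talagrand. The Glivenko–Cantelli problem. *Ann. Probab.*, 15, 1987.

[15] A. Balsubramani. Sharp finite-sample concentration of independent variables. arXiv:2008.13293, 2020.

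[16] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 299, 2016.

[17] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.

[18] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] M. Valadier. Young measures. In *Methods of Nonconvex Analysis*, Lecture Notes in Math. 1446. Springer, 1990.

[20] D. J. Aldous. Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Z. Wahrsch. Verw. Gebiete*, 40, 1977.

[21] E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory*, 45, 1999.

[22] T. S. Han. *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[23] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 49, 2005.

[24] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

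## A Details of the Global Rate-Distortion Function

### A.1 Preparation

If two distributions are within $\kappa$ in total variation, their risks $\mathsf d(\cdot\,;h)$ differ by at most $\kappa$ for every $h$. We combine this fact with the following lemma.

**Balancing Lemma.** *Let $\mathcal D(\rho\|P)<\infty$ and $\kappa=\sum_{c\in\Pi}(\rho(c)-P(c))^+$. There is a $\Pi$-balanced $\rho'$ within total variation $\kappa$ of $\rho$ such that $\mathcal D(\rho'\|P)\le\mathcal D(\rho\|P)$.*

*Proof.* Let $a_c=\min\{\rho(c),P(c)\}$. Omitting terms with zero coefficient, set

$$
\rho'=\sum_c\big[a_c\,\rho(\cdot|c)+(P(c)-a_c)\,P(\cdot|c)\big].
$$

This distribution is balanced, and it shares mass $\sum_ca_c=1-\kappa$ with $\rho$. Convexity within each cell and the chain rule give

$$
\mathcal D(\rho'\|P)\le\sum_ca_c\,\mathcal D\big(\rho(\cdot|c)\,\|\,P(\cdot|c)\big)\le\mathcal D(\rho\|P).\qquad\square
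$$

### A.2 Examples

Let $W=(W[0],W[1],\dots)$ be a sequence of independent fair bits. The input is $(W,Z)$, where $Z$ is independent and uniform on $\mathcal Z$, and only $Z$ is stored. Every region thus offers every sample. The label is $0$ and the loss is absolute error, so any measurable function $\mathcal W\to[0,1]$ is the distortion of some hypothesis. Put

$$
r_0(x)=\log2+x\log x+(1-x)\log(1-x),\qquad 0\le x\le\tfrac12 .
$$

We use two facts. First, $\rho(w[j])\le x$ implies $\mathcal D(\rho\|P)\ge r_0(x)$, by data processing. Second, let $\rho_j$ make bit $j$ Bernoulli$(x)$ and leave the other bits unchanged, so that $\mathcal D(\rho_j\|P)=r_0(x)$. The functions $\mathrm d\rho_j/\mathrm dP-1$ are orthogonal and have equal norms. Bessel's inequality gives $\rho_j(c)\to P(c)$ for every measurable $c$. By the Balancing Lemma, for any $\Pi$, the cost $r_0(x)$ therefore suffices up to an arbitrarily small increase in distortion.

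**Example A.1 (randomness changes the first-order rate).** Split the datasets of each size into pairs, and give each pair its own index $j\ge1$. Set $u_t(w)=w[j]$ for one member of the pair and $u_t(w)=1-w[j]$ for the other. The algorithm draws $U$ uniformly from $[0,1]$ and outputs the hypothesis with distortion $(u_t+U)/2$.

The condition $\mathsf F(\rho,t,d)\le\epsilon$ is equivalent to $\rho(u_t)\le2d-1+\epsilon$. Whenever the arguments lie in $(0,\frac12)$,

$$
\mathbb G(d,\epsilon)=r_0(2d-1+\epsilon),\qquad \mathbb R_W(d,\mathcal A)=r_0(2d-\tfrac12).
$$

The first formula follows from the two facts and the continuity of $r_0$. For the second, apply the first fact and Jensen's inequality to $\mathbb I(W;T)=\mathbb E\,\mathcal D(P_{W|T}\|P)$. A binary symmetric channel from $W[j]$ to the $j$-th pair attains the resulting bound, and its information density is bounded.

Suppose that $(b\log2)n/k\to R\in(0,\log 2)$. The $2^{bn-1}$ pairs of size $n$ give independent binomial counts, so Cramér's theorem yields

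$$
\min_{t\in\mathcal Z^n}\hat P(u_t)\to r_0^{-1}(R)\quad\text{in probability}.
$$

It follows that $R(d,\mathcal A)=\mathbb R_W(d,\mathcal A)$, as [1] requires, and that $R(k,d,\epsilon,\mathcal A)\to\mathbb G(d,\epsilon)$. The values in Section 1 correspond to $d=3/8$: they are $r_0(0.25)$, $r_0(0.05)$ and $r_0(0.45)$.

**Example A.2 (a deterministic gap).** Let $0<2d<a\le1$. Two datasets have distortions $a\,w[0]$ and $a(1-w[0])$, and the others enumerate $w[1],w[2],\dots$. If $\Pi$ records $w[0]$, the first two datasets have risk $a/2>d$ under every balanced distribution. Hence $\mathbb G(d)=r_0(d)$. In contrast, $\mathbb R_W(d,\mathcal A)\le r_0(d/a)$, which tends to $0$ as $a\downarrow2d$.

**Example A.3 (a non-Gaussian second-order term).** Let $0<d<\frac14$, and let the $f_t$ enumerate $w[0]w[j]$ and $(1-w[0])w[j]$ for $j\ge1$. Applying the two facts conditionally on $w[0]$ gives $\mathbb G(d)=\frac12r_0(2d)$. Put $s=\log(2-4d)$ and $\lambda_1=\lambda_2=\log\frac{1-2d}{2d}$. Direct calculation verifies Assumption (C) with

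$$
\jmath_1=s\,w[0]-\lambda_1d,\qquad \jmath_2=s(1-w[0])-\lambda_2d .
$$

By symmetry, $I=\{1,2\}$. Since $Z_2=-Z_1$, we obtain $z_\epsilon=-\frac s2\,Q^{-1}\big(\frac{1-\epsilon}2\big)<0$.

**Example A.4 (order of the penalty).** The algorithm ignores $t$ and outputs the distortion $w[J]$, with $J$ uniform on $\{1,\dots,m\}$. Take $d=\frac12-\frac1{2\sqrt k}$, $\epsilon=0.9$, $\eta=0.01$ and the trivial partition. By the central limit theorem, $M^*=1$ for large $k$, whatever $m$ is. If $d+x<\frac12$, any $\rho$ with $\mathsf F(\rho,t,d+x)\le0.93$ has at least $0.07m$ bits of mean at most $d+x$. Its divergence is then at least $0.07m\,r_0(d+x)$. As $m\to\infty$, the infimum in (5) therefore tends to $\lambda/(2\sqrt k)$, and the penalty must be at least this large.

## B Proofs of Sections 3 and 4

### B.1 Proof of Lemma 3.1

For each triple $(k,i,m)$ with $k\ge1$, $0\le i\le k$ and $m\ge0$, choose a list of $2^m$ datasets whose value of $\mathbb E\min_t\mathsf F(\hat P,t,i/k)$ is within $1/k$ of the infimum over such lists. Fix a prefix-free binary code for the triples, with lengths $O(\log(k+m+1))$.

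Read each dataset as a bit string. If it begins with $0$, followed by the code of $(k,i,m)$ and at least $m$ further bits, let $\sigma$ return the list entry indexed by the first $m$ of those bits. Map the infinitely many remaining datasets onto $\mathcal T$ arbitrarily.

Take $m=\lceil\log_2M\rceil$ and $i=\min\{k,\lfloor kd\rfloor\}$. The corresponding list has failure probability at most $\epsilon-1/k$ at level $d$. All its entries are images of datasets of one size $n$, with $bn\le m+O(\log(k+m+1))$. By Assumption (B), the probability that some $z\in\mathcal Z$ is offered by none of the $k$ regions decays exponentially, so it is eventually at most $1/k$. Outside this event, the sampler can select the best entry of the list. $\square$

### B.2 Proof of Theorem 4.3

Let $A_0$ be the event in the statement, and suppose that $\mathbb P[A_0]=e^{-L}>0$. We construct events $A_0\supseteq A_1\supseteq\cdots$ and polyhedral sets $C=C_0\supseteq C_1\supseteq\cdots$ such that

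$$
A_j\subseteq\{\hat P\in C_j\},\qquad \mathbb P[A_j]\ge\eta^je^{-L}.
$$

Given these properties at step $j$, inequality (2) shows that the projection $\rho_j=\rho_{C_j}$ exists. It also shows that $g_j:=r-\mathcal D(\rho_j\|P)$ satisfies

$$
L\ge kr-kg_j-j\ell. \tag{7}
$$

If $g_j\le0$, keep $A_{j+1}=A_j$ and $C_{j+1}=C_j$.

Suppose that $g_j>0$. By hypothesis, $\mathsf F(\rho_j,t,d+x)>\alpha+\eta$ for all $0\le x<g_j/\lambda$. Letting $x\uparrow g_j/\lambda$, we see that

$$
B_j=\{h:\mathsf d(\rho_j;h)\ge d+g_j/\lambda\}
$$

has $\mu_t(B_j)\ge\alpha+\eta$. On $A_j$, the hypotheses with $\mathsf d(\hat P;h)>d$ have mass at most $\alpha$. By Fubini's theorem,

$$
\int_{B_j}\mathbb P\big[A_j\cap\{\mathsf d(\hat P;h)\le d\}\big]\,\mu_t(\mathrm dh)\ge\eta\,\mathbb P[A_j].
$$

Hence the integrand is at least $\eta\,\mathbb P[A_j]$ for some $h_j\in B_j$. Set

$$
A_{j+1}=A_j\cap\{\mathsf d(\hat P;h_j)\le d\},\qquad C_{j+1}=C_j\cap\{\rho:\mathsf d(\rho;h_j)\le d\}.
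$$

These sets have the required properties.

The risks of $h_j$ under $\rho_j$ and $\rho_{j+1}$ differ by at least $g_j/\lambda$, so their total variation distance is at least $g_j/\lambda$. Since $\rho_{j+1}\in C_j$, inequality (3) and Pinsker's inequality give

$$
g_{j+1}\le g_j-2g_j^2/\lambda^2.
$$

Put $v_j=2g_j/\lambda^2$. Whenever $v_j>0$, we have $v_{j+1}\le v_j(1-v_j)\le v_j/(1+v_j)$. By induction, $v_j\le1/j$ for all $j\ge1$. Substituting into (7) gives

$$
L\ge kr-\frac{k\lambda^2}{2j}-j\ell .
$$

The choice $j=\lceil\lambda\sqrt{k/(2\ell)}\rceil$ yields $L\ge kr-\lambda\sqrt{2k\ell}-\ell$. $\square$

### B.3 Proof of Theorem 4.4

Let $\mathcal C$ be an admissible codebook of size $M$. By Markov's inequality,

$$
\mathbb P\Big[\min_{t\in\mathcal C}\mathsf F(\hat P,t,d)\le\epsilon+2\eta\Big]\ge\frac{2\eta}{\epsilon+2\eta}\ge2\eta.
$$

Let $\kappa=\sqrt{(|\Pi|+\ell)/(2k)}$. Let $C$ consist of the distributions with $\rho(B)\le P(B)+\kappa$ for every union $B$ of cells. Hoeffding's inequality gives $\mathbb P[\hat P\notin C]\le2^{|\Pi|}e^{-2k\kappa^2}\le\eta$. Therefore, some $t\in\mathcal C$ satisfies

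$$
\mathbb P\big[\hat P\in C,\ \mathsf F(\hat P,t,d)\le\epsilon+2\eta\big]\ge\eta/M .
$$

Denote the infimum in (5) by $r_1$. It is finite, because $\mathbb G_\Pi$ vanishes at levels at least $1$. Suppose that $\rho\in C$ has finite divergence and $\mathsf F(\rho,t,d+x)\le\epsilon+3\eta$. The Balancing Lemma gives

$$
\mathcal D(\rho\|P)+\lambda x\ge\mathbb G_\Pi(d+x+\kappa,\epsilon+3\eta)+\lambda x\ge r_1-\lambda\kappa.
$$

Theorem 4.3, with $\alpha=\epsilon+2\eta$ and $r=r_1-\lambda\kappa$, now yields

$$
\log M\ge kr_1-k\lambda\kappa-\lambda\sqrt{2k\ell}-2\ell.
$$

Since $2^{-1/2}+2^{1/2}<3$, this and (4) prove (5). $\square$

### B.4 Proof of Theorem 4.5

If $\ell>k$, the distortion level in (6) exceeds $1$ and $M^*=1$. Assume that $\ell\le k$. Put $s=\lambda+1$ and $K=e^s$, and fix $\xi\in(0,1/k]$ with $(\lambda+2)\xi<y$.

**Step 1: Bounded densities.** We claim that, for every $\Pi$, there are a dataset $t$ and a $\Pi$-balanced $\rho'$ such that

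$$
\mathrm d\rho'/\mathrm dP\le K,\qquad \mathcal D(\rho'\|P)\le r+\xi,\qquad \mathsf F(\rho',t,d+y)\le\epsilon. \tag{8}
$$

Let $\Xi$ be the finite set of multiples of $\xi$ in $[y,1+\xi]$. After refining $\Pi$, we may assume that

$$
\mathbb G_\Pi(d+x,\epsilon)+\lambda x\ge r-\xi\qquad\text{for all }x\in\Xi.
$$

Choose $t$ and a balanced $\rho$, with density $q$, such that $\mathcal D(\rho\|P)\le r+\xi$ and $\mathsf F(\rho,t,d)\le\epsilon$. On each cell $c$, define

$$
q'=\min(q,K)+a_c(1-q)^+,\qquad a_c=\frac{\int_c(q-K)^+\,\mathrm dP}{\int_c(1-q)^+\,\mathrm dP},
$$

with $0/0=0$. By balance, the denominator equals $\int_c(q-1)^+\,\mathrm dP$, so $a_c\in[0,1]$. Thus $q'\le K$ is the density of a balanced $\rho'$, at total variation distance $\tau=P((q-K)^+)$ from $\rho$.

The function $\varphi(u)=u\log u-u+1$ decreases on $[0,1]$ and has slope at least $s$ on $[K,\infty)$. Hence

$$
\mathcal D(\rho'\|P)=P(\varphi(q'))\le r+\xi-s\tau,\qquad \mathsf F(\rho',t,d+\tau)\le\epsilon.
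$$

If $\tau>y$, choose $x\in\Xi\cap[\tau,\tau+\xi]$. Then

$$
r-\xi\le\mathcal D(\rho'\|P)+\lambda x\le r+\xi-\tau+\lambda\xi.
$$

This gives $\tau\le(\lambda+2)\xi<y$, a contradiction. Hence $\tau\le y$, and (8) holds.

**Step 2: A mixture close to $P^k$.** Choose $\zeta>0$ and an integer $J$ such that $K^k/J+(1+\zeta)^k-1\le\eta^2$. We successively choose pairs $(\rho_j,t_j)$, $j\le J$, satisfying (8), with densities $q_j$. At step $j$, we use a partition on whose cells each of $q_1,\dots,q_{j-1}$ oscillates by at most $\zeta$. Then $P(q_iq_j)=\rho_j(q_i)\le1+\zeta$ for $i<j$, while $P(q_j^2)\le K$. The mixture $\bar q=\frac1J\sum_jq_j^{\otimes k}$ therefore satisfies

$$
\mathbb E(\bar q(W^k)-1)^2=\frac1{J^2}\sum_{i,j}P(q_iq_j)^k-1\le\eta^2. \tag{9}
$$

**Step 3: Typical sets.** Let $\gamma=k(r+\xi)+3s\sqrt{k\ell}$ and $d'=d+y+\sqrt{\ell/k}$. Define

$$
E_j=\big\{w^k:\ q_j^{\otimes k}(w^k)\le e^\gamma,\ \ \mathsf F(\hat P,t_j,d')\le\epsilon+\eta\big\}.
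$$

We show that $\rho_j^k(E_j)\ge1-2\eta$.

Under $\rho_j$, the variable $X=\log q_j(W)$ is at most $s$ and has mean at most $r+\xi$. Since $u\log^2u\le1$ on $[0,1]$, its second moment is at most $s^2+1\le2s^2$. Put $\theta=\sqrt{\ell/k}/s$, so that $\theta X\le1$. The inequality $e^v\le1+v+v^2$ for $v\le1$ gives

$$
\rho_j(e^{\theta X})\le\exp\big(\theta(r+\xi)+2\ell/k\big).
$$

By the Chernoff bound, the first condition in $E_j$ fails with probability at most $e^{2\ell-3\ell}=\eta$.

For each $h$ with $\mathsf d(\rho_j;h)\le d+y$, Hoeffding's inequality gives $\rho_j^k[\mathsf d(\hat P;h)>d']\le\eta^2$. By Fubini's theorem and Markov's inequality, those among these hypotheses with $\mathsf d(\hat P;h)>d'$ have $\mu_{t_j}$-mass above $\eta$ with probability at most $\eta$. All other hypotheses have total mass at most $\epsilon$. Thus the second condition also fails with probability at most $\eta$.

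**Step 4: Random selection.** Let $v=\min\{1,\frac1J\sum_jq_j^{\otimes k}\mathbf 1_{E_j}\}$. By (9) and Step 3,

$$
\mathbb E(1-v)\le\mathbb E|1-\bar q|+2\eta\le3\eta .
$$

Moreover, $\frac1J\sum_j\mathbf 1_{E_j}\ge e^{-\gamma}v$. Draw $M=\lceil e^\gamma\ell\rceil$ indices independently and uniformly from $\{1,\dots,J\}$. A given $w^k$ lies in none of the selected sets with probability at most

$$
e^{-\ell v(w^k)}\le1-v(w^k)+\eta.
$$

Some selection therefore covers $W^k$ with probability at least $1-4\eta$. Its datasets form a codebook with failure probability at most $\epsilon+5\eta$ at level $d'$. Finally, $\log M\le\gamma+\ell$ and $k\xi\le1$, which gives (6). $\square$

### B.5 Proof of Theorem 4.6

For any $a>0$, the infimum in (5) is at least $\min\{\mathbb G_\Pi(d+a,\epsilon+3\eta),\lambda a\}$. Let $k\to\infty$, then let $\lambda\to\infty$, take the supremum over $\Pi$, and let $a=3\eta\downarrow0$. This gives

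$$
\liminf_k\tfrac1k\log M^*(k,d,\epsilon)\ge\mathbb G_+(d,\epsilon).
$$

Conversely, suppose that $r=\mathbb G(d-a,\epsilon-a)<\infty$. Apply Theorem 4.5 at $(d-a,\epsilon-a)$, with $y=a/2$, $\lambda=1+2r/a$ and $\eta=1/k$. Letting $k\to\infty$ and then $a\downarrow0$ gives

$$
\limsup_k\tfrac1k\log M^*\big(k,d-\tfrac1k,\epsilon-\tfrac2k\big)\le\mathbb G_-(d,\epsilon). \tag{10}
$$

This inequality is trivial if $\mathbb G_-=\infty$. The limit statements now follow from (4) and Lemma 3.1.

For the last statement, choose a constant $\lambda$ such that

$$
\mathbb G_\Pi(d'+x,\epsilon')+\lambda x\ge\mathbb G(d',\epsilon')
$$

for all $x\ge0$ and all $(d',\epsilon')$ near $(d,\epsilon)$. Such a $\lambda$ exists: the Lipschitz property handles small $x$, and $\mathbb G_\Pi\ge0$ handles the rest. Apply Theorem 4.4 with $\eta=1/k$. Apply Theorem 4.5 with $\eta=y=1/k$ at the point $(d-2/k-\sqrt{\log k/k},\ \epsilon-7/k)$, and then use Lemma 3.1. Both errors are $O(\sqrt{\log k/k})$. $\square$

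### B.6 Proof of Proposition 4.2

Take a codebook of size $M$ that is admissible at $(d+a,\epsilon+a)$, and let $T$ be its best entry for $W^k$. The expected distortion is at most $d+\epsilon+2a$. Independence of the regions and convexity of $\mathbb R_W$ give

$$
\log M\ge\mathbb I(W^k;T)\ge\sum_i\mathbb I(W_i;T)\ge k\,\mathbb R_W(d+\epsilon+2a,\mathcal A).
$$

By (10),

$$
\mathbb R_W(d+\epsilon+2a,\mathcal A)\le\mathbb G_-(d+a,\epsilon+a)\le\mathbb G_+(d,\epsilon).
$$

Let $a\downarrow0$ and use the continuity of $\mathbb R_W$ on $(d_{\min},\infty)$. For deterministic $\mathcal A$, take $\epsilon=0$. $\square$

### B.7 Proof of Theorem 4.7

Say that $t$ *covers* $w^k$ if $\hat P(f_t)\le d$. Put

$$
S_i=\sum_{l=1}^k\jmath_i(W_l),\qquad S=\min_{i\in I}S_i,\qquad \Psi(z)=\mathbb P\big[\min_{i\in I}Z_i>z\big].
$$

**Step 1: Gaussian approximation.** For normalized sums of bounded i.i.d. vectors with nonsingular covariance, the Gaussian approximation has error $O(k^{-1/2})$ uniformly over convex sets [23]. Applying this in the range of the covariance matrix gives, uniformly in $z$,

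$$
\mathbb P[S>kr+\sqrt k\,z]=\Psi(z)+O(k^{-1/2}). \tag{11}
$$

If the covariance vanishes, (11) is exact. Gaussian measures are log-concave [24], so $\Psi$ is log-concave. Hence $z_\epsilon=\sup\{z:\Psi(z)>\epsilon\}$ is a finite concave function of $\log\epsilon$. In particular, it is locally Lipschitz on $(0,1)$.

**Step 2: Converse.** There are $a>0$ and $\Pi$ such that $\mathbb G^i_\Pi(d+a)\ge r+2a$ for all $i\notin I$. The bound on $M^*$ in Theorem 4.4 holds with any subset of $\mathcal T$ in place of $\mathcal T$, by the same proof. Apply it to each such $\mathcal T_i$, with failure probability $1-4/k$, $\eta=1/k$ and $\lambda=(r+2a)/a$. For large $k$, any set of at most $e^{k(r+a)}$ datasets from $\mathcal T_i$ covers $W^k$ with probability less than $4/k$.

For $i\in I$ and $t\in\mathcal T_i$, the definition of $\mathcal T_i$ gives

$$
\mathbb P[\hat P(f_t)\le d,\ S_i>\gamma]\le e^{-\gamma}\,\mathbb E\,e^{S_i+k\lambda_i(d-\hat P(f_t))}\le e^{-\gamma}.
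$$

By the union bound with $\gamma=\log(kM)$, an admissible codebook of size $M\le e^{k(r+a)}$ satisfies

$$
\epsilon\ge\mathbb P[S>\log(kM)]-(4m+1)/k.
$$

Step 1 now gives $\log M\ge kr+\sqrt k\,z_\epsilon-O(\log k)$. Larger codebooks satisfy this bound trivially.

**Step 3: A limiting random hypothesis.** Fix $i\in I$, and write $\jmath=\jmath_i$ and $\lambda=\lambda_i$. We have $\lambda>0$, because otherwise Jensen's inequality would give $r\le0$. Choose refining partitions $\Pi_j$ that generate the Borel $\sigma$-field and on whose cells $\jmath$ oscillates by at most $1/j$. Since $\mathbb G^i_+(d)=r$, there are $t_j\in\mathcal T_i$ and $\Pi_j$-balanced $\rho_j$ such that, with $f_j=f_{t_j}$,

$$
\rho_j(f_j)\le d+1/j,\qquad\mathcal D(\rho_j\|P)\le r+1/j.
$$

Let $g_j=e^{\jmath+\lambda(d-f_j)}$ and $c_j=P(g_j)\le1$. Then

$$
\mathcal D\Big(\rho_j\,\Big\|\,\frac{g_jP}{c_j}\Big)+\log\frac1{c_j}+\lambda\Big(d+\frac1j-\rho_j(f_j)\Big)=\mathcal D(\rho_j\|P)-\rho_j(\jmath)+\frac\lambda j\le\frac{2+\lambda}j .
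$$

The three terms on the left are nonnegative, so each tends to zero. By Pinsker's inequality, $g_j-\mathrm d\rho_j/\mathrm dP\to0$ in $L^1(P)$. Hence $P(g_jf_j)\to d$, and $P(g_j\mathbf 1_c)\to P(c)$ for every cell $c$ of any of the partitions.

The compactness theorem for Young measures [19] provides a subsequence and a probability kernel $\nu_w$ on $[0,1]$ such that

$$
\mathbb E[\phi(W)\psi(f_j(W))]\to\mathbb E[\phi(W)\,\nu_W(\psi)]\qquad\text{for all }\phi\in L^1(P),\ \psi\in C[0,1]. \tag{12}
$$

Put $\Lambda_w(\theta)=\log\int e^{-\theta u}\nu_w(\mathrm du)$. Applying (12) to the two preceding limits gives

$$
\Lambda_w(\lambda)=-\jmath(w)-\lambda d\quad P\text{-a.e.},\qquad \mathbb E\Lambda_W'(\lambda)=-d.
$$

Furthermore, $v:=\mathbb E\Lambda_W''(\lambda)>0$. Otherwise, almost every $\nu_w$ would be a point mass, and the last display would give $r=P(\jmath)=0$.

**Step 4: Probability of a distortion ball.** Define

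$$
p(w^k)=\Big(\bigotimes_l\nu_{w_l}\Big)\Big\{u^k:\sum_lu_l<kd-1\Big\},\qquad \Gamma(\theta)=\theta kd+\sum_l\Lambda_{w_l}(\theta).
$$

The first three derivatives of $\Lambda_w$ are bounded by $1$ in absolute value. By Hoeffding's inequality, for large $k$, the event

$$
E=\big\{\Gamma(\lambda)=-S_i,\ \ |\Gamma'(\lambda)|\le\sqrt{k\log k},\ \ \Gamma''(\lambda)\ge kv/2\big\}
$$

has probability at least $1-1/k$. On $E$, we have $kv/4\le\Gamma''\le k$ within distance $v/4$ of $\lambda$. Therefore, $\Gamma'$ has a zero $\theta=\lambda+O(\sqrt{\log k/k})$, and $\Gamma(\theta)\ge-S_i-O(\log k)$.

Tilt each $\nu_{w_l}$ by $e^{-\theta u}$. The sum $\sum_lu_l$ then has mean $kd$ and variance in $[kv/4,k]$. By the Berry–Esseen theorem, for a sufficiently large constant $c_0$, this sum lies in $(kd-c_0,kd-1)$ with probability at least $k^{-1/2}$. Undoing the tilt gives, for some constant $c$,

$$
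p\ge k^{-1/2}e^{\Gamma(\theta)-\theta c_0}\ge k^{-c}e^{-S_i}\qquad\text{on }E. \tag{13}
$$

**Step 5: Covering by actual datasets.** Fix $k$. For every measurable $A\subseteq\mathcal W^k$ and every continuous $\psi$ on $[0,1]^k$,

$$
\mathbb E\big[\mathbf 1_A\,\psi(f_j(W_1),\dots,f_j(W_k))\big]\to\mathbb E\Big[\mathbf 1_A\,\Big(\bigotimes_l\nu_{W_l}\Big)(\psi)\Big].
$$

For rectangles $A$ and product functions $\psi$, this follows from (12) and independence. The general case follows by approximating $A$ with finite unions of rectangles and applying the Stone–Weierstrass theorem. The set defining $p$ is open, so approximation of its indicator from below gives

$$
\liminf_j\mathbb P\big[A\cap\{\hat P(f_j)\le d-1/k\}\big]\ge\mathbb E[\mathbf 1_A\,p].
$$

Let $\gamma\ge0$ and $p_0=k^{-c}e^{-\gamma}$. By (13), for any measurable $A\subseteq E\cap\{S_i\le\gamma\}$, some dataset covers a fraction at least $p_0/2$ of $A$ at level $d-1/k$. Apply this repeatedly to the uncovered part. After $\lceil2\log k/p_0\rceil$ steps, that part has probability at most $1/k$.

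The union of these codebooks over $i\in I$ has $\log M\le\gamma+O(\log k)$. Its failure probability at level $d-1/k$ is at most $\mathbb P[S>\gamma]+2m/k$. By Step 1, some $\gamma=kr+\sqrt k\,z_\epsilon+O(1)$ makes this at most $\epsilon-2/k$. Together with Step 2, inequality (4) and Lemma 3.1, this proves the theorem. $\square$

### B.8 Proof of Corollary 4.8

By Markov's inequality, a strategy with expected distortion at most $d$ exceeds $d+a$ with probability at most $d/(d+a)<1$. Theorem 4.6 therefore gives $\mathbb G_+(d+a)\le R(d,\mathcal A)$ for every $a>0$. With Proposition 4.2, we obtain $\mathbb G_+(d)=\mathbb R_W(d,\mathcal A)$.

Let $T^*$ be the output of the optimal kernel, and define the bounded function

$$
\jmath(w)=-\log\sum_tP_{T^*}(t)\,e^{\lambda^*(d-f_t(w))}.
$$

Csiszár's optimality conditions ([6]; see also [2, Section II]) state that

$$
\jmath(W)=\iota(W;T^*)+\lambda^*(f_{T^*}(W)-d)\ \text{ a.s.},\qquad \mathbb E\,e^{\jmath(W)+\lambda^*(d-f_t(W))}\le1\ \text{ for all }t.
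$$

Thus $\jmath(W)$ has mean $\mathbb R_W(d,\mathcal A)$ and variance $V(d,\mathcal A)$. Assumption (C) holds with $m=1$, and $z_\epsilon=\sqrt{V(d,\mathcal A)}\,Q^{-1}(\epsilon)$. Theorem 4.7 completes the proof. $\square$

### B.9 Proof of Theorem 4.9

If $R(k,d,\epsilon,\mathcal A)\le R$, the infimum in (5) is strictly less than $R'$. Hence some $x\ge0$ satisfies

$$
\mathbb G_\Pi(d+x,\epsilon+3\eta)+\lambda x\le R'.
$$

It follows that $x\le R'/\lambda$ and $d+x\ge\mathbb D_\Pi(R',\epsilon+3\eta)$, which proves the first claim.

If $0<d<\mathbb D(R+a,\epsilon+a)$, then $\mathbb G_+(d,\epsilon)\ge R+a$. By Theorem 4.6, eventually $D(k,R,\epsilon,\cdot)\ge d$ for both $\mathcal A$ and $\mathcal A^\sigma$. If $d>\mathbb D(R-a,\epsilon-a)$, then $\mathbb G_-(d,\epsilon)\le R-a$, so eventually $D(k,R,\epsilon,\mathcal A^\sigma)\le d$. Let $a\downarrow0$ and use the continuity of $\mathbb D$. $\square$

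## C Limitation

Our results have three limitations. First, although the lower bounds apply to $\mathcal A$ itself, equality in general concerns $M^*$ and the re-indexed algorithm $\mathcal A^\sigma$. A particular algorithm may need more samples, and we make no claim that $\sigma$ is efficiently computable. Second, the limiting rate is degenerate when $\mathcal W$ is countable or there are finitely many labeled inputs. Theorem 4.4 still applies there at every $k$, but we do not show that it is tight at moderate $k$. Third, we do not determine the exact second-order term for randomized algorithms, or for deterministic algorithms that violate Assumption (C).
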